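\documentclass{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A one-determinant proof of the input-output model\\
for aperiodic-sampling linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the input-output model of F\'uster-Sabater and Guill\'en for a strictly proper linear time-invariant plant of order $n$ under aperiodic sampling. Once the effect of the last $n$ impulse inputs is subtracted, the last $n+1$ output samples lie on a free response, and so one determinant vanishes. Its expansion is an identity valid for every sampling sequence. Under the original nonsingularity condition on the sequence, this identity is the model, with its coefficients already in final form. No state-space realization, matrix exponential or Jordan form is needed. The same subtraction covers the zeroth-order hold and, for periodic sampling, dead time.
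\end{abstract}

\section{Introduction}

Freedom to vary the sampling period is useful in adaptation, in compensation and in reducing the transmission of measurement errors; see the review \cite{Sen}. To exploit it with input-output data, one needs a difference equation in which the periods appear explicitly.

Such an equation is the main result of F\'uster-Sabater and Guill\'en \cite{FG}, who credit an earlier, less explicit procedure to Mellado. For a strictly proper plant of order $n$ with impulse inputs, and under a linear independence condition on the sampling instants, they showed that
\begin{equation}\label{model}
y_k=\sum_{i=1}^{n}f_i\,y_{k-i}+\sum_{j=0}^{n-1}g_j\,u_{k-j}.
\end{equation}
Here $f_i,g_j$ are explicit $C^\infty$ functions of the last $n$ periods, and the $f_i$ depend on the plant only through its poles. Their proof, like its multivariable version \cite{F88}, has four stages:
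\begin{description}
\item (\textit{a}) a companion realization is built, and a linear relation is found among $n+1$ vectors defined by its matrix exponential;
\item (\textit{b}) this relation is multiplied by further exponentials to give two families of identities for the impulse response;
\item (\textit{c}) the identities are weighted by the inputs, summed and regrouped into convolutions;
\item (\textit{d}) the determinants defining $f_i$ are factorized, by the Jordan form and Laplace's expansion, so that the zeros of the plant cancel (the factorization is written out in \cite{F91}).
\end{description}
Alternatively, one can adapt the textbook reconstruction of the state from past data \cite{AW}. This requires choosing a realization, iterating the state equation, inverting the sampled observability matrix, and reading the coefficients off the resulting matrix products.

The proof given here is one subtraction followed by the expansion of one determinant. It rests on the same linear dependence as those arguments, but applies it directly to the scalar output. There is then no state to construct or eliminate. The zeros of the plant never enter the $f_i$, so they do not have to be cancelled, and multiple poles need no separate attention.

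The determinant itself is classical. It is the numerator of the generalized divided difference of Popoviciu and M\"uhlbach \cite{Muhlbach}, and its vanishing on the solutions of a differential equation is what gives generalized B-splines their local support \cite{Schumaker}. For periodic sampling, exponential B-splines have been used in ARMA identification \cite{KMU}. Our contribution is to reduce the theorem of \cite{FG} to this device.

The assumptions are fixed in \S2. The model is proved in \S3.1, its complements in \S\S3.2--3.3, and the full statement is collected in \S3.4. Nothing in that proof depends on the later sections. Section 4 examines the condition on the sampling sequence and corrects a third-order selection rule of \cite{FG}. Section 5 treats periodic sampling and dead time, and \S6 concludes.

\section{Basic assumptions}

We assume throughout that:
\begin{description}
\item (i) the plant is linear, time-invariant and single-input/single-output;
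\item (ii) its transfer function $G(s)$ is real, rational and strictly proper, and in lowest terms has a monic denominator $d(s)$ of degree $n\ge1$.
\end{description}

Write $\partial=d/dt$. The real solutions of $d(\partial)v=0$ on $\mathbb R$ are called \emph{free responses}. They are analytic, and form a space $V$ of dimension $n$ which is invariant under translation and differentiation. Let $\varphi=[\varphi_1,\dots,\varphi_n]'$ be a column vector formed from any basis of $V$. The impulse response $h$ is zero for $t<0$, and for $t\ge0$ it coincides with some $\tilde h\in V$.

The sampling instants are $t_0<t_1<\cdots$ and the periods are $T_l=t_l-t_{l-1}$. Fix $k\ge n$. With an impulse of weight $u_l$ at each $t_l$, the output is
\begin{equation}\label{conv}
y(t)=y^0(t)+\sum_{l=0}^{k}h(t-t_l)\,u_l\qquad(t\le t_k),
\end{equation}
and $y_l=y(t_l)$. The term $y^0\in V$ accounts for the initial conditions; it is zero in \cite{FG}.

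Finally, put $\alpha_m=t_{k-n+m}-t_{k-n}$ for $m=0,\dots,n$, and
\begin{equation}\label{Delta}
\Delta=\det[\varphi(\alpha_0),\dots,\varphi(\alpha_{n-1})].
\end{equation}
For $i=1,\dots,n$, let $\Delta_i$ be this determinant with the column $\varphi(\alpha_{n-i})$ replaced by $\varphi(\alpha_n)$.

\section{Modelling technique}

\subsection{Key idea and derivation of the model}

Subtract from the output the effect of the last $n$ inputs:
\begin{equation}\label{v}
v(t)=y(t)-\sum_{j=0}^{n-1}h(t-t_{k-j})\,u_{k-j}.
\end{equation}
By \eqref{conv}, what remains is $y^0$ together with the responses to impulses applied no later than $t_{k-n}$. Hence $v$ coincides on $[t_{k-n},t_k]$ with a free response. The last row of the following determinant is therefore a linear combination of the other $n$ rows:
\begin{equation}\label{key}
0=\det\begin{bmatrix}
\varphi(\alpha_0)&\cdots&\varphi(\alpha_n)\\
v(t_{k-n})&\cdots&v(t_k)
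\end{bmatrix}
=\Delta\,v(t_k)-\sum_{i=1}^{n}\Delta_i\,v(t_{k-i}).
\end{equation}
The second equality is the expansion along that row. Inserting \eqref{v}, and using $h(t)=0$ for $t<0$, we get
\begin{equation}\label{cleared}
\Delta\,y_k=\sum_{i=1}^{n}\Delta_i\,y_{k-i}
+\sum_{j=0}^{n-1}\Bigl[\Delta\,h(t_k-t_{k-j})
-\sum_{i=1}^{j}\Delta_i\,h(t_{k-i}-t_{k-j})\Bigr]u_{k-j}.
\end{equation}
If $\Delta\ne0$, this is the model \eqref{model}, with
\begin{equation}\label{fg}
f_i=\frac{\Delta_i}{\Delta},\qquad
g_j=h(t_k-t_{k-j})-\sum_{i=1}^{j}f_i\,h(t_{k-i}-t_{k-j}).
\end{equation}
These are the final formulas (32) and (34) of \cite{FG}.

\subsection{Properties of the functions $f_i,g_j$}

A change of basis, real or complex, multiplies $\Delta$ and all the $\Delta_i$ by the same nonzero constant. So the $f_i$, and the condition $\Delta\neq0$, depend only on the periods and on $V$, which is determined by the poles.

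Every argument of $\varphi$ or $h$ in \eqref{fg} is a sum, possibly empty, of components of $z=(T_{k-n+1},\dots,T_k)$. We may thus write $\tilde h$ for $h$, and \eqref{fg} defines analytic functions on the whole open set $\{z\in\mathbb R^n:\Delta\neq0\}$.

The hypothesis of \cite{FG} is the linear independence of the vectors
\begin{equation}\label{G}
G_m=[\tilde h(\alpha_m),\partial\tilde h(\alpha_m),\dots,\partial^{n-1}\tilde h(\alpha_m)]'
\qquad(m=0,\dots,n-1).
\end{equation}
This is the condition $\Delta\ne0$ written in the basis $\tilde h,\partial\tilde h,\dots,\partial^{n-1}\tilde h$ of $V$. These functions do form a basis. Indeed, if $q(\partial)\tilde h=0$ for a polynomial $q$ of degree less than $n$, the Laplace transform shows that $q(s)G(s)$ is a polynomial. Then $d$ divides $q$, so $q=0$.

This is the only use of lowest terms. It costs no generality, since for a larger value of $n$ the vectors \eqref{G} are never independent. We may also take for $d$ a common denominator of a strictly proper transfer matrix and apply \S3.1 to each output, with $h$ a row and $u_l$ a column. This gives the multivariable model of \cite{F88}, again when $\Delta\ne0$.

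\subsection{Systems with zeroth-order hold}

Suppose now that the input equals $u_l$ on $[t_l,t_{l+1})$. Let $H(t)=\int_0^t h(\tau)\,d\tau$ be the step response. In \eqref{conv}, the function $h(t-t_l)$ is replaced by
\begin{equation}\label{pulse}
r_l(t)=H(t-t_l)-H(t-t_{l+1})=\int_{t_l}^{t_{l+1}}h(t-\tau)\,d\tau .
\end{equation}
This vanishes for $t\le t_l$. For $t\ge t_{l+1}$ it coincides with a free response, as one sees by writing $\tilde h$ for $h$ and differentiating under the integral. So one more input has to be subtracted: the function $v=y-\sum_{j=0}^{n}r_{k-j}u_{k-j}$ coincides with a free response on $[t_{k-n},t_k]$. For $\Delta\ne0$, equation \eqref{key} gives
\begin{equation}\label{zoh}
\begin{aligned}
y_k&=\sum_{i=1}^{n}f_i\,y_{k-i}+\sum_{j=0}^{n}g_j\,u_{k-j},\\
g_j&=r_{k-j}(t_k)-\sum_{i=1}^{n}f_i\,r_{k-j}(t_{k-i}),
\end{aligned}
\end{equation}
with the same $f_i$ as before, in agreement with (38) of \cite{FG}. Each value of $H$ occurring here is either identically zero or the value of a primitive of $\tilde h$ at a sum of components of $z$. Hence these $g_j$ are analytic as well.

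\subsection{Main results}

We have proved the following.

\medskip\noindent
\textbf{Theorem.} \textit{Assume {\rm(i)} and {\rm(ii)}, and let $k\ge n$. For arbitrary initial conditions and input values:}
\begin{description}
\item (\textit{a}) \textit{With impulse inputs, the identity \eqref{cleared} holds for every sampling sequence.}
\item (\textit{b}) \textit{The vectors \eqref{G} are linearly independent if and only if $\Delta\neq0$. In that case the model \eqref{model}, \eqref{fg} holds for impulse inputs, and the model \eqref{zoh} holds with a zeroth-order hold.}
\item (\textit{c}) \textit{Where $\Delta\ne0$, the coefficients of both models are analytic, hence $C^\infty$, functions of the last $n$ periods. The $f_i$ are common to both models and depend on the plant only through its poles, counted with multiplicity.}
\end{description}

\section{Choice of the sampling-period sequence}

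The condition $\Delta\neq0$ cannot simply be dropped. If $\Delta=0$, some nonzero $v\in V$ vanishes at $t_{k-n},\dots,t_{k-1}$. With zero input, the outputs $y=v$ and $y=0$ agree at these instants, but they differ at $t_k$ except for isolated values of $T_k$. Apart from those values, no equation of the form \eqref{model} holds for all initial conditions. We now make the condition explicit.

\subsection{Second-order model ($n=2$)}

For poles $a\pm\mathrm ib$ with $b>0$, take $\varphi=e^{at}[\cos bt,\sin bt]'$. Then
\[
\Delta=e^{aT_{k-1}}\sin bT_{k-1},
\]
which is nonzero exactly when $bT_{k-1}$ is not a multiple of $\pi$. This is criterion (45) of \cite{FG}.

\subsection{Third-order model ($n=3$)}

Add a real pole $\lambda$, with basis function $e^{\lambda t}$. Put $\beta=b\alpha_1$, $\theta=b\alpha_2$ and $\sigma=(\lambda-a)/b$. Then $\Delta=e^{a(\alpha_1+\alpha_2)}D(\theta)$, where
\begin{equation}\label{D}
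D(\theta)=e^{\sigma\theta}\sin\beta+\bigl[\sin(\theta-\beta)-e^{\sigma\beta}\sin\theta\bigr].
\end{equation}
For a geometric reading, divide each column of \eqref{Delta} by its third entry. We find that $\Delta=0$ exactly when the points $1$, $e^{(\mathrm i-\sigma)\beta}$, $e^{(\mathrm i-\sigma)\theta}$ are collinear in $\mathbb C$. This contains the two resonances described in \cite{FG}. If $\beta$ and $\theta$ are multiples of $\pi$, all three points are real. If $\lambda=a$, they lie on a circle, and are collinear exactly when two of them coincide.

To obtain intervals of allowed values of $\theta$, assume $0<\beta<\pi$. Then $D(0)=D(\beta)=0$ and $D''+D=(1+\sigma^2)e^{\sigma\theta}\sin\beta>0$. For $c\in\{0,\beta\}$, set
\[
W=D'\sin(\theta-c)-D\cos(\theta-c).
\]
Since $W(c)=0$ and $W'=(D''+D)\sin(\theta-c)$, we have $W>0$ for $0<|\theta-c|<\pi$. The quotient $D/\sin(\theta-c)$ extends continuously to $c$ and has derivative $W/\sin^2(\theta-c)$ on either side. It is therefore strictly increasing on $|\theta-c|<\pi$, and it vanishes at the other point of $\{0,\beta\}$. Hence
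\[
D<0\ \text{ on }(0,\beta),\qquad D>0\ \text{ on }(-\pi,0)\cup(\beta,\beta+\pi).
\]
By \eqref{D}, the difference $D(\theta+2\pi)-D(\theta)$ has the sign of $\sigma$. This gives two cases.

\medskip
\textit{Case 1:} $\lambda\ge a$. Then $D>0$ on $(\beta,2\pi)+2\pi m$ for $m=0,1,\dots$, so these intervals are allowed. If $\lambda>a$, then $D\to\infty$ and every sufficiently large $\theta$ is allowed.

\medskip
\textit{Case 2:} $\lambda\le a$. Then $D<0$ on $(0,\beta)+2\pi m$ for $m=1,2,\dots$, so these intervals are allowed.

\medskip
In both cases, the half of each turn on which the bracket in \eqref{D} is nonnegative is also allowed.

In \cite{FG} the cases are separated by the sign of $\lambda$ instead of that of $\lambda-a$, and in that form the rule fails. If $0<\lambda<a$, then $D(\beta+2\pi)<0$, while the inequality $D(\theta)+D(\theta+\pi)>0$ gives $D(\beta+3\pi)>0$. So $\Delta$ vanishes at some $\theta\in(\beta+2\pi,\beta+3\pi)$, which the rule for $\lambda>0$ allows. The main theorem of \cite{FG} is not affected.

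\subsection{Higher-order models}

Let $n\ge2$, and let $\omega$ be the largest imaginary part of a pole. Then $\Delta\ne0$ whenever $\omega\alpha_{n-1}<\pi$, and in particular for every sequence when all the poles are real. This is the Chebyshev-system condition for which \cite{FG} refers to Troch \cite{Troch}. We recall the classical argument by Rolle's theorem, which goes back to P\'olya \cite{Polya}.

Let $c$ be the midpoint of $I=[0,\alpha_{n-1}]$. For each pair of poles $a\pm\mathrm ib$, the function $q(t)=b\tan b(t-c)$ is smooth on $I$, and
\[
(\partial-a)^2+b^2=(\partial-a-q)(\partial-a+q).
\]
Thus $d(\partial)=(\partial-\rho_n)\cdots(\partial-\rho_1)$ on $I$, with real smooth $\rho_m$. Suppose $v_0\in V$ has $n$ distinct zeros in $I$, and put
\[
v_m=(\partial-\rho_m)v_{m-1}=e^{\int\rho_m}\,\partial\bigl(e^{-\int\rho_m}v_{m-1}\bigr).
\]
By Rolle's theorem, $v_m$ has at least $n-m$ zeros in $I$. If $v_m\equiv0$, then $e^{-\int\rho_m}v_{m-1}$ is a constant with a zero, so $v_{m-1}\equiv0$. Starting from $v_n\equiv0$ we reach $v_0\equiv0$. Hence $\Delta\ne0$.

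\section{The periodic case}

\subsection{Constant coefficients}

Let every period equal $T_0$. Let $E$ be the shift $Ev(t)=v(t+T_0)$, and let $\lambda_1,\dots,\lambda_n$ be the poles, repeated according to multiplicity. Define $a_1,\dots,a_n$ by
\begin{equation}\label{a}
\prod_{l=1}^{n}\bigl(x-e^{\lambda_lT_0}\bigr)=x^n-\sum_{i=1}^{n}a_ix^{n-i}.
\end{equation}
Applied to a polynomial multiple of $e^{\lambda t}$, the operator $E-e^{\lambda T_0}$ lowers the degree of the polynomial, and it annihilates $e^{\lambda t}$ itself. So \eqref{a} with $x=E$ annihilates $V$, that is,
\begin{equation}\label{per}
v(t_k)=\sum_{i=1}^{n}a_i\,v(t_{k-i})\qquad(v\in V).
\end{equation}
Using \eqref{per} in place of \eqref{key}, we obtain the models \eqref{model} and \eqref{zoh} with $a_i$ in place of $f_i$, including in the formulas for $g_j$. This holds for every $T_0>0$, even if $\Delta=0$, and gives (66) and (71) of \cite{FG}. If $\Delta\ne0$, Cramer's rule applied to $\varphi(\alpha_n)=\sum_i a_i\varphi(\alpha_{n-i})$ shows that $a_i=f_i$.

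\subsection{Systems with dead time}

Keep the period constant, and suppose there is a zeroth-order hold and a dead time $T_d\ge0$. Let $p$ be the integer with $(p-1)T_0<T_d\le pT_0$, let $k\ge n+p$, and put $r(t)=H(t)-H(t-T_0)$.

The input $u_l$ contributes $r(t-t_l-T_d)u_l$ to the output. On $[t_{k-n},t_k]$ this is a free response if $l<k-p-n$, and it is zero if $l>k-p$. Subtracting the remaining $n+1$ contributions and applying \eqref{per} gives
\begin{align*}
y_k&=\sum_{i=1}^{n}a_i\,y_{k-i}+\sum_{j=0}^{n}b_j\,u_{k-p-j},\\
b_j&=r\bigl((p+j)T_0-T_d\bigr)-\sum_{i=1}^{n}a_i\,r\bigl((p+j-i)T_0-T_d\bigr).
\end{align*}
This is the model (78) of \cite{FG}. The $a_i$ do not depend on $T_d$, and for $T_d=pT_0$ the $b_j$ are those of the undelayed plant.

\section{Conclusions}

For a strictly proper plant of order $n$, the aperiodic input-output model expresses the linear dependence of $n+1$ samples of a free response. Written as a determinant, this dependence yields the model, its coefficients and their smoothness together, wherever $\Delta\ne0$. A hold, or a dead time under periodic sampling, only changes which input contributions are subtracted first. The choice of admissible sampling sequences reduces to locating the zeros of the single minor $\Delta$.

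\begin{thebibliography}{99}

\bibitem{FG} A. F\'uster-Sabater and J. M. Guill\'en, New modelling technique for aperiodic-sampling linear systems, \textit{Int. J. Control} 45 (1987), 951--968; arXiv:1006.3442.

\bibitem{F88} A. F\'uster-Sabater, External description for multivariable systems sampled in an aperiodic way, \textit{IEEE Trans. Automat. Control} 33 (1988), 381--384; arXiv:1005.2823.

\bibitem{F91} A. F\'uster-Sabater, A joint criterion for reachability and observability of nonuniformly sampled discrete systems, \textit{IEEE Trans. Automat. Control} 36 (1991), 1281--1284; arXiv:1005.3632.

\bibitem{Sen} M. de la Sen, Non-periodic and adaptive sampling. A tutorial review, \textit{Informatica} 7 (1996), 175--228.

\bibitem{AW} K. J. \AA str\"om and B. Wittenmark, \textit{Computer Controlled Systems}, Prentice-Hall, 1984.

\bibitem{Muhlbach} G. M\"uhlbach, A recurrence formula for generalized divided differences and some applications, \textit{J. Approx. Theory} 9 (1973), 165--172.

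\bibitem{Schumaker} L. L. Schumaker, \textit{Spline Functions: Basic Theory}, Wiley, 1981.

\bibitem{KMU} H. Kirshner, S. Maggio and M. Unser, A sampling theory approach for continuous ARMA identification, \textit{IEEE Trans. Signal Process.} 59 (2011), 4620--4634.

\bibitem{Troch} I. Troch, Sampling with arbitrary choice of the sampling instants, \textit{Automatica} 9 (1973), 117--124.

\bibitem{Polya} G. P\'olya, On the mean-value theorem corresponding to a given linear homogeneous differential equation, \textit{Trans. Amer. Math. Soc.} 24 (1922), 312--324.

\end{thebibliography}

\end{document}
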